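# Strongly Polynomial Simplex Walks with Partial Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the simplex method with one added freedom: a step may stop before the ratio test forces it to, leaving a nonbasic variable at a positive value. Such a walk carries $n$ translated hyperplanes, as in the approach of Bárász and Vempala [BV10]. It moves along one of the $n$ lines they define, and it acquires a new hyperplane only by hitting it. We prove that any two points of a pointed polyhedron given by $m$ inequalities in $\mathbb{R}^n$ are joined by such a walk of $O(m^2n^2\log m)$ steps. If the target is no worse than the start, and the objective cut through the start is added to the inequalities, the walk can be chosen so that the objective never decreases. For rational data and a given target, the walk can be computed in polynomial time. This establishes the analogue of the polynomial Hirsch conjecture for walks with partial steps.

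**Keywords:** Linear Programming, Simplex Method, Polynomial Hirsch Conjecture, Affine-invariant Algorithms, Strongly Polynomial

## 1 Introduction

Two questions have long been asked together about the linear program

$$\max\ c\cdot x \quad\text{s.t.}\quad Ax\le b,\qquad A\in\mathbb{R}^{m\times n}.$$

Can it be solved with a number of operations polynomial in $m$ and $n$ alone? And can this be done by pivoting? A positive answer to the first was announced by OpenAI in 2026; see [LTF26] for an account and a faster algorithm. Those algorithms rely on rescaling and recursive search, and they leave the second question open.

The obstacle to the second is geometric. The simplex method follows edges, and it is not known whether short edge paths exist at all. The Hirsch conjecture is false [San12] and its polynomial version is open. The general upper bound on the diameter is still $m^{O(\log n)}$, due to Kalai and Kleitman [KK92] and refined in [Tod14, LGY26] among others.

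Bárász and Vempala [BV10] proposed a way around this obstacle. Their algorithm keeps $n$ inequalities, as the simplex method does, but translates their hyperplanes so that they pass through the current point. It moves along a combination of the resulting rays and exchanges one hyperplane for the facet it hits. They argued that the prospects of such a method do not depend on the diameter of the polytope graph, and they analyzed it on direct and deformed products.

Do translated hyperplanes really remove the obstacle on every polyhedron? If arbitrary directions are allowed, the existence of short walks is trivial, since a segment joins any two points. The question has content when we keep the moves of the simplex method. A step changes one nonbasic variable, and the basis changes only by the usual pivot on a variable that blocks the step. The one new freedom is that a step may stop early, with no pivot. These are the moves of Zangwill's convex simplex method [Zan67], and nonbasic variables away from their bounds are familiar as superbasic variables [MS78]. To our knowledge, the best general bound for such walks was the quasi-polynomial one inherited from edge paths.

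Our main theorem is that this freedom suffices. In every pointed polyhedron, from any feasible point and any basis, any other feasible point can be reached in $O(m^2n^2\log m)$ steps. The bound holds for all real data, degenerate or not. Moreover, any one nonbasic variable can be kept nonbasic and changed monotonically.

Applied to the slack of the added inequality $c\cdot x\ge c\cdot u$, where $u$ is the starting vertex, this gives a walk to an optimal basis along which the objective never decreases. Steps that leave the objective unchanged are allowed, as they are among the improving rays of [BV10]. For rational data the walk can be found in polynomial time. Its construction is given the target, so it is not a new way to solve linear programs.

The closest earlier result is Natura's strongly polynomial bound [Nat26] on the circuit diameter of [BFH15]. A circuit walk relaxes an edge walk in the opposite way. Its steps are maximal, but each may follow any line defined by $n-1$ rows of $A$, and there can be exponentially many of these. Our steps need not be maximal, but only $n$ lines are available, and a row can be used only if it is in the initial basis or is brought in by a ratio test. Neither result directly implies the other. With both relaxations at once, $n$ steps suffice by conformal decomposition [BDF16], whereas our walks can need $\Omega(m)$ steps in the plane. Other ways around the diameter question change the polytope, by perturbing it [KS06] or by passing to an extension [KK24].

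The proof rests on one observation: a chord in a *generic* direction can be followed by pivoting, in both directions, in strongly polynomially many steps, however close to the boundary it comes. We then join any two points by $O(m)$ such chords. Three ingredients are borrowed. Well-conditioned bases are found by the barycentric spanner argument of [AK08]. Progress is measured by the slacks that have come near their target values, like the trapped variables of [DKNV24, Nat26]. Crossing a gap between scales in one long step goes back to [VY96].

## 2 Algorithm SLIDE

Throughout, $P=\{x\in\mathbb{R}^n: a_i\cdot x\le b_i,\ i=1,\dots,m\}$, where $m\ge2$ and the $a_i$ span $\mathbb{R}^n$. The slack of inequality $i$ is $s_i(x)=b_i-a_i\cdot x$. A *frame* is a set $H$ of $n$ indices with linearly independent normals. For $j\in H$, the *$j$-line* through $x$ is the line on which all slacks $s_h$, $h\in H\setminus\{j\}$, are constant.

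A *state* is a pair $(x,H)$ with $x\in P$. The inequalities in $H$ need not be active at $x$. A *walk* is a sequence of steps of the following kind.

> **Step**
> 1. (Move) Choose $j\in H$. Replace $x$ by any point of $P$ on the $j$-line through $x$, possibly $x$ itself.
> 2. (Exchange, optional) If inequality $i$ is active at the new point and $s_i$ is not constant on the line, replace $j$ by $i$ in $H$.

In a simplex tableau, the slacks indexed by $H$ are the nonbasic variables, and an exchange is a pivot on a winner of the ratio test. Suppose we start at a vertex with a frame of active inequalities and end every step with an exchange. Then we obtain an ordinary edge walk, possibly with degenerate pivots.

Call $x$ *interior* if all its slacks are positive. At such a point define

$$\ell_i^x(d)=\frac{a_i\cdot d}{s_i(x)},\qquad \|d\|_x=\max_i|\ell_i^x(d)|,$$

and let $\|\cdot\|_x^*$ be the dual norm on linear functionals. These quantities are affine-invariant, and $\|d\|_x\le1$ implies $x+d\in P$. The *rays* of $H$ at $x$ are the vectors $r_j$, $j\in H$, with $\ell_j^x(r_j)=1$ and $\ell_h^x(r_j)=0$ for $h\in H\setminus\{j\}$.

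The algorithm first plans a polygonal path and then follows it by steps. The parameters $\varepsilon,\delta$ and the cutting into pieces are specified in Section 4.

> **Algorithm: SLIDE**
> INPUT: Polyhedron $P$, state $(u,H)$, index $k\in H$, target $v\in P$.
> OUTPUT: A walk to $v$ that keeps $k$ in the frame and changes $s_k$ monotonically.
> 1. (Relax) Add $\varepsilon$ to every $b_i$. Let $o=(u+v)/2$.
> 2. (Plan) For each $z\in\{u,v\}$, add a temporary inequality parallel to inequality $k$, with slack $\delta$ at $z$ and slack at least $\delta$ at $o$. Compute ROUTE$(o,z)$.
> 3. (Follow) Traverse the route to $u$ backwards and the route to $v$ forwards. Cut each segment into pieces. At the start of each piece call FRAME, then cross the piece with no exchanges.
> 4. (Tighten) Keep the sequence of moved and entering indices, and recompute the step lengths for $\varepsilon=0$.

To *probe* $j\in H\setminus\{k\}$ at an interior point $x$, choose $i$ with $|\ell_i^x(r_j)|=\|r_j\|_x$. Step to $x+r_j/\ell_i^x(r_j)$, exchange $j$ for $i$, and step back to $x$ along the same line.

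> **Subroutine FRAME**
> 1. Probe each original member of $H\setminus\{k\}$ once.
> 2. While some $j\in H\setminus\{k\}$ has $\|r_j\|_x>2$, probe $j$.

For the second subroutine, write $\rho_i=s_i(x)/s_i(z)$. Call $i$ *open* if $\rho_i>2$ and *closed* otherwise.

> **Subroutine ROUTE$(x,z)$**
> 1. While $\max_i\rho_i>20$, repeat:
>
>    (a) (Aim) Choose a vector $g$ and an index $h$ such that $f=z-x+g$ satisfies
>    $$\|g\|_x\le\frac1{20},\qquad \ell_h^x(f)-\ell_i^x(f)\ge\frac{\|\ell_h^x-\ell_i^x\|_x^*}{40m^2}\quad\text{for all } i. \tag{1}$$
>    (b) (Advance) Move $x$ in direction $f$ to a point where the least ratio $\rho_i$, among the indices that were open, lies in $[1,2]$.
> 2. Join $x$ to $z$ and return the path traced.

Why not follow the segment from $o$ to $z$? That segment can run into a corner where several independent slacks shrink together by an enormous factor. Changing one variable at a time may then force a long zigzag. ROUTE deliberately misses the corner. Its chords head for points well inside a facet, so the inequalities whose slacks shrink together are nearly parallel. One ray moves all of them at once.

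## 3 Preliminaries

Fix a frame $H$ and an interior point $x$. Every vector $d$ is the sum of its *components* $d_j=\ell_j^x(d)\,r_j$, $j\in H$. The components do not depend on $x$.

A *staircase* from $y$ to $y+d$ adds the components of $d$ one at a time, in some order. If its corners lie in $P$, it is a walk of $n$ steps with no exchanges, and so is its reverse. For $k\in H$, only one step of a staircase changes $s_k$.

We say that $H$ is *good* at $x$ if

$$\sum_{j\in H}\|r_j\|_x\le 6n.$$

We say that an index $k$ is *near* at $x$ if some vector $w$ has $|\ell_k^x(w)|=1$ and $\|w\|_x\le2$.

We use the plank theorem of Ball [Bal91] in the following form.

**Lemma 1.** *Let $\varphi_1,\dots,\varphi_N$ be linear functionals of norm $1$ on a finite-dimensional real normed space, and let $t_1,\dots,t_N\in\mathbb{R}$. There is a vector $g$ with $\|g\|\le1$ and $|\varphi_p(g)-t_p|\ge1/N$ for all $p$.*

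## 4 Analysis

### 4.1 Short walks

We begin with the main theorem and its consequences for optimization.

**Theorem 1.** *Let $(u,H)$ be a state of $P$, let $k\in H$, and let $v\in P$. There is a walk from $(u,H)$ to $v$ with $O(m^2n^2\log m)$ steps, of which $O(m^2n\log^2m)$ change the frame. The index $k$ stays in the frame throughout, and $s_k$ is weakly monotone along the walk.*

For $c\ne0$ and $u\in P$, let $P_u$ be $P$ with the additional inequality $c\cdot x\ge c\cdot u$.

**Corollary 1.** *Let $u,v$ be vertices of $P$ with $c\cdot u\le c\cdot v$, and let $B,B'$ be frames of inequalities active at $u,v$ respectively. There is a walk in $P_u$ from $(u,B)$ to $(v,B')$ with $O(m^2n^2\log m)$ steps, along which $c\cdot x$ never decreases. In particular, $B'$ can be an optimal basis.*

The next corollary says that pivoting with partial steps can simulate any method with feasible, improving iterates, at a strongly polynomial cost in steps per iteration.

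**Corollary 2.** *Let $x_0,\dots,x_T\in P$, $T\ge1$, have nondecreasing objective values. From $x_0$ with any frame, there is a walk in $P_{x_0}$ through these points in order, with $O(Tm^2n^2\log m)$ steps, along which $c\cdot x$ never decreases.*

The proof of the theorem uses four lemmas. The first two handle motion over bounded distances.

**Lemma 2.** *Let $x$ be interior and let $k\in H$ be near at $x$. Then FRAME makes $O(n\log 2n)$ steps, none of which changes $s_k$. It returns to $x$ with a frame that contains $k$ and is good at $x$.*

*Proof.* Write $\ell_i=\ell_i^x$ and $E=\{d:a_k\cdot d=0\}$. A probe moves by a vector of norm $1$ in $E$ and makes inequality $i$ active, so its two steps are legal.

Let $D$ be the determinant of the functionals $\ell_h$, $h\in H\setminus\{k\}$, restricted to $E$. Probing $j$ multiplies $|D|$ by $\|r_j\|_x$.

Let $i_1,\dots,i_{n-1}$ be the indices entering in the first pass, and let $w_1,\dots,w_{n-1}$ be the corresponding displacements. Then

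$$\|w_p\|_x=1,\qquad \ell_{i_p}(w_p)=1,\qquad \ell_{i_q}(w_p)=0\ \text{ for } q<p.$$

So the $w_p$ form a basis of $E$. In this basis, $|D|=1$ after the first pass. Also $|D|\le(n-1)!$ for every frame containing $k$, because all entries have absolute value at most $1$. Each later probe more than doubles $|D|$, so there are at most $\log_2(n-1)!$ of them.

At the end, $\|r_j\|_x\le2$ for $j\ne k$. Take $w$ with $\ell_k(w)=1$ and $\|w\|_x\le2$. Then $r_k=w-\sum_{j\ne k}\ell_j(w)r_j$ has norm at most $2+4(n-1)$. The norms of all rays sum to at most $6n$. □

**Lemma 3.** *Suppose $H$ is good at $x$, and $1/20\le s_i(y)/s_i(x)\le20$ for all $i$. Then $O(n^2)$ steps with no exchanges lead from $x$ to $y$, and each $s_k$, $k\in H$, is monotone along them.*

*Proof.* The vector $d=y-x$ has $\|d\|_x\le20$, so $\sum_j\|d_j\|_x\le120n$. Divide the segment into $2400n$ equal parts and cross each by a staircase. Every corner is within $\|\cdot\|_x$-distance $1/20$ of a point of the segment. At that point each slack $s_i$ is at least $s_i(x)/20$, so the corner lies in $P$. □

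Put $\theta=1/(50m^2)$.

**Definition 1.** *A vector $e$ is* generic *at an interior point $x$ if $\|e\|_x\le2$ and there is an index $h$ with*

$$\ell_h^x(e)=1,\qquad 1-\ell_i^x(e)\ge\theta\,\|\ell_h^x-\ell_i^x\|_x^*\quad\text{for all } i.$$

In this case $x+e$ lies in $P$, on the hyperplane of $h$. Any other inequality that is almost active there is almost identical to $h$ in the local norm. The next lemma is the core of the proof, and its bound does not depend on $\lambda_0$.

**Lemma 4.** *Let $e$ be generic at $x$, and let $x'=x+(1-\lambda_0)e$ with $0<\lambda_0\le1$. Suppose $k$ is near at every point of $[x,x']$. From either endpoint, with any frame containing $k$, the other endpoint can be reached in $O(mn^2\log m)$ steps with $O(mn\log^2m)$ exchanges. The index $k$ stays in the frame and $s_k$ is monotone.*

*Proof.* Write $\ell_i=\ell_i^x$, $\alpha_i=1-\ell_i(e)\in[0,3]$, and $x(\lambda)=x+(1-\lambda)e$. The relative slacks along the chord are

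$$\sigma_i(\lambda)=\frac{s_i(x(\lambda))}{s_i(x)}=\lambda+(1-\lambda)\alpha_i .$$

For $0<\lambda\le1$ they satisfy

$$\lambda\le\sigma_i(\lambda)\le3,\qquad \tfrac13\max(\lambda,\alpha_i)\le\sigma_i(\lambda)\le2\max(\lambda,\alpha_i). \tag{2}$$

Let $M=72n/\theta$. Call an interval $[\lambda,\mu]\subseteq[\lambda_0,1]$ *short* if $\mu\le2\lambda$. Call it *clear* if no $\alpha_i$ lies in $(\lambda/M,\,M\mu)$.

Cut $[\lambda_0,1]$ at the powers of $1/2$. A resulting interval that is not clear lies inside $(\alpha_i/(2M),\,2M\alpha_i)$ for some $i$. So only $O(m\log M)=O(m\log m)$ of them are not clear. The union of two adjacent clear intervals is clear. After merging, we have $O(m\log m)$ pieces, each short or clear.

At the start of each piece we call FRAME, which yields a good frame by Lemma 2. On a short piece, (2) shows that slacks change by a factor of at most $12$, so Lemma 3 applies. It remains to show that a clear piece can be crossed by a single staircase.

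Let $[\lambda,\mu]$ be clear. We start at $y=x(\nu)$, where $\nu$ is $\lambda$ or $\mu$, with a frame $H$ that is good at $y$. Let $r_j$ be its rays at $y$. Set

$$J=\{i:\alpha_i\le\lambda/M\}.$$

Then $h\in J$, and $\alpha_i\ge M\mu$ for $i\notin J$.

For $i,j\in J$, genericity gives $\|\ell_i-\ell_j\|_x^*\le2\lambda/(M\theta)=\lambda/(36n)$. By (2), $\|f\|_x\le3\|f\|_y$ for every vector $f$. Hence

$$|\ell_i(f)-\ell_j(f)|\le\frac{\lambda}{12n}\,\|f\|_y\qquad(i,j\in J). \tag{3}$$

For $j\in H\setminus J$, the $j$-component of $e$ is $e_j=(\ell_j(e)/\sigma_j(\nu))\,r_j$. Here $|\ell_j(e)|\le2$ and $\sigma_j(\nu)\ge M\mu/3$. Since $H$ is good at $y$,

$$\sum_{j\in H\setminus J}\|\mu e_j\|_y\le\frac6M\cdot6n\le\frac18. \tag{4}$$

*The frame contains exactly one index of $J$.* If it contained none, (4) would give $\|\mu e\|_y\le1/8$. But $\|\mu e\|_y\ge\mu\,\ell_h(e)/\sigma_h(\nu)=\mu/\nu\ge1$.

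If it contained two, say $j$ and $j'$, then $\ell_j(r_j)=\sigma_j(\nu)\ge\lambda$ and $\ell_{j'}(r_j)=0$. As $\|r_j\|_y\le6n$, inequality (3) would give $\lambda\le\lambda/2$. So $H\cap J=\{j^*\}$ for a single index $j^*$.

*The other components are small at $x(\lambda)$.* Let $f=e_j$ with $j\ne j^*$, so that $\ell_{j^*}(f)=0$. For $i\in J$, (2) and (3) give

$$\frac{|\ell_i(f)|}{\sigma_i(\lambda)}\le\|f\|_y .$$

For $i\notin J$, (2) gives $\sigma_i(\nu)\le6\sigma_i(\lambda)$. Therefore $\|f\|_{x(\lambda)}\le6\|f\|_y$. Together with (4),

$$\sum_{j\ne j^*}\|(\mu-\lambda)e_j\|_{x(\lambda)}\le\frac34 .$$

Now $x(\mu)=x(\lambda)-(\mu-\lambda)e$. Take the staircase from $x(\lambda)$ to $x(\mu)$ that uses the component $j^*$ last. All corners before its last step lie in the unit ball at $x(\lambda)$, hence in $P$. The last corner is $x(\mu)\in P$. This staircase, or its reverse, crosses the piece.

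Each piece costs $O(n^2)$ steps and $O(n\log m)$ exchanges. FRAME leaves $s_k$ unchanged, and every staircase changes $s_k$ in the same direction as the segment does. □

**Lemma 5.** *Let $x$ and $z$ be interior, with $s_i(x)\ge s_i(z)/2$ for all $i$. Then ROUTE$(x,z)$ is well defined and stops after at most $m$ rounds. The path it returns has the following properties.*

1. *Each segment except the last has the form $[p,\,p+(1-\lambda_0)e]$, with $e$ generic at $p$ and $0<\lambda_0\le1$.*
2. *The last segment starts at a point where $1/2\le\rho_i\le20$ for all $i$.*
3. *All ratios $\rho_i$ are at least $1/2$ along the path. On each segment, each $\rho_i$ either decreases or stays in $[1/2,2]$.*

*Proof.* Consider a round starting at $x$, with all $\rho_i\ge1/2$ and some $\rho_i>20$. Write $\ell_i=\ell_i^x$.

There are at most $m^2/2$ unordered pairs with $\ell_i\ne\ell_j$. Apply Lemma 1 to their normalized differences $\varphi=(\ell_i-\ell_j)/\|\ell_i-\ell_j\|_x^*$, with the numbers $t=-40\,\varphi(z-x)$, and divide the resulting vector by $40$. (If there are no such pairs, take $g=0$.) We obtain $g$ such that, for $f=z-x+g$,

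$$\|g\|_x\le\frac1{40},\qquad |\ell_i(f)-\ell_j(f)|\ge\frac{\|\ell_i-\ell_j\|_x^*}{20m^2}\quad\text{for all } i,j. \tag{5}$$

Choosing $h$ to maximize $\ell_h(f)$ gives (1), with a factor of two to spare.

Now take any $g,h$ satisfying (1). We have

$$\ell_i(f)=1-\frac1{\rho_i}+\ell_i(g).$$

Thus $\|f\|_x\le1.05$, and $\beta=\ell_h(f)=\max_i\ell_i(f)$ lies in $[0.9,\,1.05]$. It follows from (1) that $e=f/\beta$ is generic at $x$. Also $1-1/\rho_h\ge0.85$, so $h$ is open.

If $i$ is open, then $\ell_i(f)>1/2-1/20>0$, so $\rho_i$ decreases along the chord. If $i$ is closed, its ratio at $x+e$ is

$$\rho_i\,\bigl(1-\ell_i(e)\bigr)=\frac{1+\rho_i\,(\beta-1-\ell_i(g))}{\beta}\in\left[\frac{0.7}{1.05},\,\frac{1.3}{0.9}\right]\subset\left[\frac12,\,2\right].$$

So every closed ratio stays in $[1/2,2]$ on all of $[x,x+e]$.

The least ratio among the open indices exceeds $2$ at $x$. It is $0$ at $x+e$, because $h$ is open. Hence the stopping point in (b) exists and lies strictly before $x+e$. At that point all ratios are at least $1/2$, the closed indices remain closed, and one more index has become closed. So there are at most $m$ rounds.

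Property 2 follows from the stopping condition. On the last segment every ratio moves linearly to $1$, which completes property 3. □

*Proof.* (of Theorem 1.) Choose $\tau\in\{1,-1\}$ so that the *height* $\eta(x)=\tau\,a_k\cdot x$ satisfies $\eta(u)\le\eta(v)$.

Fix $\varepsilon>0$, and let $P^\varepsilon$ be $P$ with $\varepsilon$ added to every $b_i$. We first construct a walk in $P^\varepsilon$ of the required length that keeps $k$ and in which no step loses more than $\varepsilon$ in height. In this construction, slacks refer to $P^\varepsilon$, so all slacks at $u$ and $v$ are at least $\varepsilon$.

Fix a vector $w$ with $\eta(w)=1$. Choose $0<\delta\le\varepsilon/2$ with $\delta|a_i\cdot w|\le\varepsilon/2$ for all $i$. For $z\in\{u,v\}$, let $Q_z$ be $P^\varepsilon$ with one more inequality, indexed by $*$, whose slack is

$$s_*(x)=\delta+\tau_z\,\eta(x-z),\qquad \tau_u=1,\quad\tau_v=-1 .$$

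Replacing $k$ by $*$ in a frame does not change its lines. While $*$ is in the frame, $s_k$ and $s_*$ are constant on every other line, so neither index can enter. Hence a walk in $Q_z$ that keeps $*$ is also a walk in $P^\varepsilon$ that keeps $k$.

The midpoint $o=(u+v)/2$ satisfies $s_i(o)\ge s_i(z)/2$ for all $m+1$ inequalities of $Q_z$. So Lemma 5 applies to ROUTE$(o,z)$ in $Q_z$.

We claim that $*$ is near at every point $x$ of this route. The vector $w'=x-z+\tau_z\delta w$ has $|\ell_*^x(w')|=1$. For $i\ne*$, we have $\varepsilon\le s_i(z)\le2s_i(x)$, and so

$$|a_i\cdot w'|\le|s_i(x)-s_i(z)|+\varepsilon/2\le2s_i(x).$$

This proves the claim.

Follow the route from $u$ back to $o$, and then the route from $o$ to $v$. Use Lemma 4 on the generic chords, of which there are at most $2(m+1)$. Use Lemmas 2 and 3 on the two remaining segments. This takes $O(m^2n^2\log m)$ steps and $O(m^2n\log^2m)$ exchanges.

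By Lemma 5(3), on each segment directed from $o$ towards $z$, the slack $s_*$ either decreases or varies by less than $2\delta$. Our walk changes $s_*$ monotonically along each segment. So no step loses more than $2\delta\le\varepsilon$ in height.

It remains to remove $\varepsilon$. The *pattern* of a walk is the sequence of its moved indices $j_t$ and its entering indices $i_t$, where there are any. It determines the frames $H_0=H,H_1,\dots,H_T$. For a fixed pattern, the walks just described are the solutions of the following linear system in $\varepsilon\ge0$ and the points $p_0,\dots,p_T$:

$$\begin{aligned}
&p_0=u,\qquad p_T=v,\qquad Ap_t\le b+\varepsilon\mathbf 1,\\
&a_h\cdot(p_t-p_{t-1})=0 &&\text{for } h\in H_{t-1}\setminus\{j_t\},\\
&a_{i_t}\cdot p_t=b_{i_t}+\varepsilon &&\text{if step } t \text{ has an exchange},\\
&\eta(p_t)\ge\eta(p_{t-1})-\varepsilon .
\end{aligned}\tag{6}$$

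The feasible values of $\varepsilon$ form a projection of a polyhedron, and hence a closed set. Our bound on $T$ does not depend on $\varepsilon$, so only finitely many patterns occur. One of them occurs for arbitrarily small $\varepsilon$, and its system is therefore feasible with $\varepsilon=0$. A solution is the required walk in $P$. □

*Proof.* (of Corollaries 1 and 2.) Give the added inequality the index $0$. It is active at the starting point. Since $c\ne0$, its slack is not constant on some line of the initial frame, so a step of length zero brings it in. Applying Theorem 1 with $k=0$ to each pair of consecutive points proves Corollary 2.

For Corollary 1, the same argument reaches $v$ with some frame $H$. While $H\ne B'$, choose $i\in B'\setminus H$. The normal $a_i$ is not in the span of the normals in $H\cap B'$. So $s_i$ is not constant on the $j$-line for some $j\in H\setminus B'$, and a step of length zero exchanges $j$ for $i$. At most $n$ such steps are needed. □

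### 4.2 Computing the walk

**Theorem 2.** *If $A,b,u,v$ are rational, a walk as in Theorem 1 can be computed in time polynomial in their encoding length $L$.*

*Proof.* We use the standard facts that linear programs can be solved in polynomial time and that their optimal values have polynomial size [Sch86].

For every pattern of the relevant length, system (6) has size polynomial in $L$. So there is a polynomial $q$ such that the least feasible $\varepsilon$ is either $0$ or greater than $2^{-q(L)}$. Run the construction with $\varepsilon=2^{-q(L)}$ and with $w,\delta$ of polynomial size. The pattern it produces is then feasible for $\varepsilon=0$, and solving (6) gives the walk.

We must check that the construction itself takes polynomial time. By Lemma 5(3), along a route each slack stays between $s_i(z)/2$ and $\max(s_i(o),2s_i(z))$. Hence all local norms on the route are within a factor $2^{\mathrm{poly}(L)}$ of the Euclidean norm.

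In a round of ROUTE, the dual norms are computed by linear programming. For each $h$, the conditions (1) with the stronger constants of (5) are linear in $g$, and they are feasible for some $h$. We find a solution and round it to a fixed polynomial number of binary digits, with error at most $1/(40m^2)$ in the local norm. The rounded vector satisfies (1).

The ratios along $x+tf$ change at rate at most $2^{\mathrm{poly}(L)}$. So the values of $t$ allowed in (b) include an interval of length $2^{-\mathrm{poly}(L)}$, and we can take $t$ with a fixed polynomial number of digits. The next point is $(1-t)x+t(z+g)$. Its size therefore exceeds that of $x$ by only an additive polynomial, and all corners of the route have polynomial size.

In Lemma 4, $\lambda_0=s_h(x')/s_h(x)\ge2^{-\mathrm{poly}(L)}$. Thus the pieces can be listed in polynomial time, and their endpoints have polynomial size. All probes and staircases are obtained from these endpoints by linear algebra. □

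Consider a rational linear program with a finite optimum and a given starting vertex. We can compute an optimal basis and then apply Theorem 2. This produces the walk of Corollary 1 in polynomial time, with a number of steps that does not depend on $L$.

### 4.3 A lower bound

The restriction on how hyperplanes enter the frame has a real cost. Without it, $n$ steps would always be enough.

**Theorem 3.** *For every odd $m\ge5$ there is a polygon with $m$ edges and two vertices $u,v$ such that every walk from $u$ to $v$, starting with the frame of the two edges at $u$, has at least $(m-3)/4$ steps.*

*Proof.* Write $m=2K+3$. Take the convex hull of the points $(t,t^2)$ with $t\in\{0,\pm1,\pm3,\dots,\pm3^K\}$. Let $u=(0,0)$ and $v=(3^K,9^K)$. The edge joining the vertices with parameters $t$ and $t'$ has slope $t+t'$.

We show by induction that after $p$ steps, with $R=9^p$, the second coordinate is at most $R^2$ and both frame slopes are at most $2R$ in absolute value. This holds for $p=0$.

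Suppose the next step leads from $(\xi,\zeta)$ to $(\xi',\zeta')$. The polygon lies above the parabola, so $|\xi|\le R$ and

$$\xi'^2\le\zeta'\le R^2+2R\,(|\xi'|+R).$$

This gives $|\xi'|\le3R$ and $\zeta'\le9R^2$. An edge through the new point is either horizontal or has endpoints with $|t|\le3R$ and $|t'|\le9R$. Its slope is therefore at most $12R\le2\cdot9R$ in absolute value, which completes the induction.

Reaching $v$ requires $9^p\ge3^K$, that is, $p\ge K/2$. □

## 5 Discussion

Translated hyperplanes do remove the diameter obstacle, even when the walk uses one ray at a time and the ordinary ratio test. Consequently, a superpolynomial lower bound for all pivot rules, if there is one, must exploit either the requirement that steps be full or the requirement of strict improvement without the objective cut.

Bárász and Vempala ended with the hope that affine invariance would turn geometric progress into a strongly polynomial bound. In our proof, affine invariance gives a uniform cost for each bounded move (Lemmas 2 and 3). The dependence on bit sizes is removed by a separate mechanism. Along a generic chord only $O(m\log m)$ scales need attention, and each gap between them is crossed by one staircase.

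We have not bounded the diameter of the polytope graph, nor the running time of their Algorithm AFFINE. Our walks use steps that stop early, and the monotone version uses the objective cut and many steps of zero gain. It would be interesting to know whether polynomial walks exist in $P$ itself when every step of positive length must strictly improve the objective. Another question is whether the dependence on $m$ can be made nearly linear, to match Theorem 3. A third is whether a simple rule that does not know the target can achieve a strongly polynomial bound.

Finally, one can limit the number of inequalities in the frame that are inactive at the end of a step. With no limit, Theorem 1 gives a polynomial bound. With limit zero, the question is the polynomial Hirsch conjecture. The intermediate values offer a way to approach it.
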